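# Adaptive Edge-Query Tests for Latent Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Random geometric graphs are a standard model of networks whose edges reflect the similarity of hidden features. A basic task is to tell such a graph, with latent dimension $d$ and edge density $p$, from an Erdős–Rényi graph of the same density. Existing lower bounds assume that the observed pairs are fixed in advance. They do not apply to a learner that pays for each pair and chooses it using earlier answers. We determine, up to logarithmic factors, how many adaptive edge queries this task requires whenever $d$ is at least polylogarithmic in $1/p$. The answer is $d^{2/3}p^{-2}$ for $p\ge d^{-1/3}$, it is $d/p$ for $d^{-1}\le p\le d^{-1/3}$, and it is $d^{1/2}p^{-3/2}$ for $p\le d^{-1}$. Two rounds of queries attain these rates, and the lower bound holds for every algorithm. We also prove that $p=d^{-1/3}$ is the density at which adaptivity starts to give a polynomial saving. The main tool is an expansion of the posterior probability of an edge that is valid for any query strategy.

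## 1 Introduction

Latent space models explain a network by assigning a hidden vector to each vertex and joining vertices whose vectors are similar (Hoff et al., 2002). Before learning such an embedding, one may ask whether the network shows any trace of it. The canonical version of this question is to test a spherical random geometric graph (RGG) against an Erdős–Rényi graph (Devroye et al., 2011; Bubeck et al., 2016).

Most work concerns a fully observed graph on $n$ vertices. For constant density, Bubeck et al. (2016) showed that geometry is lost at $d\asymp n^3$, and that counting signed triangles is optimal. For general $p$, signed triangles succeed up to $d\approx n^3p^3$, which was conjectured to be the threshold up to logarithms. Brennan et al. (2020) proved impossibility results for vanishing $p$. Liu et al. (2022) improved them to $d\gtrsim n^3p^2$, up to logarithms, and to polylogarithmic $d$ when $p\asymp1/n$.

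Observing a pair is often costly, since it may take an experiment, a human judgement, or a call to an expensive similarity function. For a fixed set of observed pairs, Brennan et al. (2021) compare Wishart matrices with matrices of independent Gaussians. Bangachev and Bresler (2024) treat RGGs, and show that with a fixed set of queries, low-degree polynomials do essentially no better than signed triangles on a clique. These are the closest results to ours, and they have two limitations. (i) The queries may not depend on earlier answers. (ii) For sparse graphs, only a restricted class of tests is ruled out. Adaptive edge queries have been studied for cliques and other subgraphs of Erdős–Rényi graphs (Conlon et al., 2019; Feige et al., 2020) and for planted cliques (Rácz and Schiffer, 2020). We know of no earlier characterization of their power for detecting geometry.

Our **contributions** are the following.

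1. We find the adaptive query complexity of detecting geometry, up to logarithmic factors (Theorems 1 and 3). It has three regimes, listed in Table 1.
2. We prove a stronger lower bound for non-adaptive tests (Theorem 4). For $p=d^{-\alpha}$, adaptivity saves at most logarithmic factors if $\alpha\le1/3$, and saves a power of $d$ if $1/3<\alpha<3$.
3. We show that after any adaptive exploration, the posterior probability of an edge between vertices of suitably bounded query degree is governed by a signed count of their common neighbors (Proposition 2).

| Density | Adaptive complexity | Optimal test | Non-adaptive lower bound |
|---|---|---|---|
| $d^{-1/3}\le p\le1/2$ | $d^{2/3}p^{-2}$ | clique | $d^{2/3}p^{-2}$ |
| $d^{-1}\le p\le d^{-1/3}$ | $dp^{-1}$ | landmark | $\min\{d^{4/5}p^{-8/5},dp^{-4/3}\}$ |
| $p\le d^{-1}$ | $d^{1/2}p^{-3/2}$ | landmark | $dp^{-4/3}$ |

*Table 1: Summary of the results, up to logarithmic factors.*

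The paper is **organized** as follows. Section 2 fixes notation and Section 3 defines the problem. Section 4 states the results, and Section 5 proves them. The appendices contain auxiliary and external statements.

## 2 Notations

Throughout, $d\ge3$, $0<p\le1/2$, and
$$L=\lceil\log^2(d/p)\rceil .$$
We write $a\lesssim b$ if $a\le Cb$, and $a\preceq b$ if $a\le L^Cb$, for an absolute constant $C$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The symbol $\tilde O(b)$ denotes a quantity whose absolute value is $\preceq b$.

A quantity is *polynomial* if it is at most $(d/p)^C$. It is *negligible* if it is at most $Ce^{-cL}$, for absolute constants $C,c>0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Since $(d/p)^C\le e^{C\sqrt L}$, a polynomial multiple of a negligible quantity is negligible. We therefore take union bounds over polynomially many events without comment.

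The *bulk* is the interval $[-\sqrt L,\sqrt L]$. Total variation distance is denoted by $\mathrm{TV}$.

## 3 Background

### 3.1 Random Geometric Graphs

Let $x_1,x_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^d$, and put $w_{ij}=\sqrt d\langle x_i,x_j\rangle$. For $i\ne j$, this variable has density
$$f(s)=c_d\,(1-s^2/d)_+^{(d-3)/2}.$$
We write $\mathbb E_0$ for expectation over $w\sim f$. Define $\tau\ge0$ by $\int_\tau^\infty f=p$.

Under $\mathbb P$, the adjacency variables are $A_{ij}=\mathbf 1\{w_{ij}\ge\tau\}$. Under $\mathbb Q$, they are independent Bernoulli$(p)$ variables.

**Assumption 1 (High dimension).** $d\ge L^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

This allows $p$ to be as small as $\exp(-d^c)$. It also makes $d$ and $L$ larger than any given constant. The constant $C_0$ is chosen last, and no implicit constant depends on it.

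### 3.2 Testing with Edge Queries

An algorithm repeatedly chooses a pair $\{i,j\}$ and learns $A_{ij}$. It may be randomized, and its computation is unrestricted. It is *non-adaptive* if it chooses all pairs before seeing any answer. Its *transcript* is the list of its queries and answers. It ends by guessing $\mathbb P$ or $\mathbb Q$, and its *risk* is the sum of its two error probabilities.

Let $\mathcal T_t$ be the σ-field generated by the first $t$ queries and answers. The following quantities refer to time $t$.

- $N_i$ is the set of vertices $a$ for which $\{i,a\}$ has been queried.
- $D_i=|N_i|$ is the *query degree* of $i$, and $k_i=1+pD_i$.
- $\bar A_{ia}=A_{ia}-p$ if $a\in N_i$, and $\bar A_{ia}=0$ otherwise.
- $W_{ij}=\sum_a\bar A_{ia}\bar A_{ja}$.

A vertex is *isolated* if no edge containing it has been discovered.

## 4 The Query Complexity of Detecting Geometry

We give the tests in Section 4.1, the posterior expansion in Section 4.2, and the lower bounds in Section 4.3. The complexity is
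$$q_*=\min\Big\{d^{2/3}p^{-2},\ \max\{dp^{-1},\,d^{1/2}p^{-3/2}\}\Big\}.$$

### 4.1 Two Tests

Fix $K\ge1$.

- The *clique test* of Bubeck et al. (2016) queries all pairs among $n=\lceil Kd^{1/3}/p\rceil$ vertices. Its statistic is $\sum_{a<b<c}\bar A_{ab}\bar A_{ac}\bar A_{bc}$.
- The *landmark test* sets $m=\lceil K\sqrt{d/p}\rceil$ and queries vertex $1$ against $\lceil2m/p\rceil$ other vertices. It then queries all pairs among the first $m$ neighbors found. Its statistic is the number of edges among them. If it finds fewer than $m$ neighbors, it guesses arbitrarily.

Each test compares its statistic with the midpoint of its means under $\mathbb P$ and $\mathbb Q$. The next result is proved in Section 5.1.

**Theorem 1 (Upper bound).** Under Assumption 1, both tests have risk $\lesssim1/K$. The cheaper one makes $\lesssim K^2q_*$ queries.

**Remark 1.**

(a) **Triangles.** For constant $K$, each test exposes about $d$ triangles. The landmark design is the standard way to find a triangle with about $p^{-3/2}$ queries (Conlon et al., 2019).

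(b) **Number of vertices.** The two tests use about $d^{1/3}/p$ and $d^{1/2}p^{-3/2}$ vertices, respectively. Our lower bounds hold for any number of vertices.

### 4.2 Posterior Edge Probabilities

Call a vertex $i$ *light* if $k_i\le d^{2/5}$, and *moderate* if $k_i\le d/L^{C_1}$. Here $C_1$ is an absolute constant fixed in Section 5.2. Light vertices are moderate by Assumption 1. Put
$$\kappa=\mathbb E_0[w\mathbf 1\{w\ge\tau\}],\qquad \gamma=\frac{\kappa}{p(1-p)},\qquad \delta_{ij}=\frac{\mathbb P(A_{ij}=1\mid\mathcal T_t)}p-1 .$$
Lemma A.1 gives $\kappa\preceq p$ and $\gamma\preceq1$. The following result is proved in Section 5.2.

**Proposition 2 (Posterior edge probabilities).** Let Assumption 1 hold. Consider a deterministic algorithm on at most $(d/p)^3$ vertices that repeats no query. W.o.p. under $\mathbb P$, the following hold at all times, for every unqueried pair $\{i,j\}$ with $i$ light.

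(a) $|\delta_{ij}|\preceq\sqrt{k_i/d}$.

(b) If $j$ is moderate and $D_j\ge D_i$, then
$$\delta_{ij}=\frac{\kappa\gamma^2}{p}\cdot\frac{W_{ij}}{\sqrt d}+\tilde O\Big(\frac{k_i\sqrt{k_j}}d\Big).$$

(c) If $i$ is isolated, then $|\delta_{ij}|\preceq pD_i/\sqrt d$.

**Remark 2.**

(a) **The effect of adaptivity.** Part (a) is an adaptive counterpart of the cap-intersection estimates of Liu et al. (2022). Those use the independence of $x_j$ from the constraints on $x_i$. An adaptive algorithm destroys this independence, for example by querying $i$ only against neighbors of $j$.

(b) **Method.** We reveal the projection of $x_i$ onto the span of a small random subset of the vectors it was compared with. The remaining log-likelihood of $w_{ij}$ is then smooth and has small curvature. A likelihood ratio has mean one under any query strategy, and this forces the slope to be small as well. Part (b) applies this at both endpoints, leaving out one pair at a time as in the cavity method.

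### 4.3 Lower Bounds

The next two results are proved in Sections 5.3 and 5.4.

**Theorem 3 (Adaptive lower bound).** Under Assumption 1, every algorithm making at most $L^{-C_0}q_*$ queries has risk at least $1-1/L$.

**Theorem 4 (Non-adaptive lower bound).** Under Assumption 1, every non-adaptive algorithm making at most
$$L^{-C_0}\min\{d^{2/3}p^{-2},\ d^{4/5}p^{-8/5},\ dp^{-4/3}\}$$
queries has risk at least $1-1/L$.

**Remark 3.**

(a) **When adaptivity helps.** Let $p=d^{-\alpha}$. For $\alpha\le1/3$, the non-adaptive clique test is optimal up to logarithms. For $\alpha>1/3$, the exponent of $d$ in $q_*$ is $\max\{1+\alpha,\frac12+\frac{3\alpha}2\}$. The exponent in Theorem 4 is $\min\{\frac45+\frac{8\alpha}5,1+\frac{4\alpha}3\}$, which is strictly larger for $1/3<\alpha<3$. At $p=1/d$, for instance, about $d^2$ adaptive queries suffice, while about $d^{7/3}$ non-adaptive queries are necessary.

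(b) **Fully observed graphs.** Take $\binom n2$ queries and $p\ge n^{-1/2}$. Theorem 3 then gives indistinguishability for $d\ge L^Cn^3p^3$, the conjectured threshold up to logarithms. The fully observed problem is under active study, and we make no priority claim for this special case.

(c) **What remains open.** We do not determine the logarithmic factors. We also do not determine the non-adaptive complexity for $p<d^{-1/3}$, which the low-degree results of Bangachev and Bresler (2024) suggest is $d^{2/3}p^{-2}$.

## 5 Proofs

### 5.1 Proof of Theorem 1

**Two caps.** Let $H(s)=\mathbb P(A_{13}=A_{23}=1\mid w_{12}=s)$, and let $\vartheta=\arccos(s/\sqrt d)$. The projection of $x_3$ onto the plane of $x_1,x_2$ is rotation invariant. Its length $\rho$ satisfies $\mathbb P(\rho>r)=(1-r^2)^{(d-2)/2}$.

On a circle of radius $\rho>\tau/\sqrt d$, the two edge conditions select arcs that overlap in an angle $\big(2\arccos\frac{\tau}{\rho\sqrt d}-\vartheta\big)_+$. Averaging over $\rho$ and differentiating gives
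$$H'(s)=\frac1{2\pi\sqrt{d-s^2}}\Big(1-\frac{2\tau^2}{d+s\sqrt d}\Big)_+^{(d-2)/2}.$$
Thus $H$ is nondecreasing. On the bulk, Lemma A.1 gives $H'\asymp e^{-\tau^2}/\sqrt d\asymp p^2(1+\tau)^2/\sqrt d$.

Any two edge variables are independent, so $\mathbb E_0H=p^2$. It follows that
$$|H-p^2|\preceq p^2/\sqrt d\quad\text{on the bulk.}\tag{1}$$
The mean of a signed triangle under $\mathbb P$ is
$$\Delta=\mathbb E_0\big[(\mathbf 1\{w\ge\tau\}-p)(H(w)-H(\tau))\big].$$
The integrand is nonnegative, and it is at least $p(H(0)-H(-1))$ when $w\le-1$. Hence $\Delta\gtrsim p^3/\sqrt d$. Also, by (1),
$$\mathbb E[A_{12}A_{13}A_{23}]=p^3+\Delta\lesssim p^3.$$

**Clique test.** Under $\mathbb Q$, the statistic has mean zero and variance at most $n^3p^3$. Under $\mathbb P$, its mean is $\binom n3\Delta$, and its variance has three kinds of terms.

- Triangles sharing at most one vertex are independent, by rotation invariance.
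- Triangles sharing one edge have covariance at most $\mathbb E[\bar A_{12}^2(H(w_{12})-p^2)^2]\preceq p^5/d$.
- A single triangle has second moment $\lesssim p^3$, because $\bar A_{ab}^2\le A_{ab}+p^2$.

By Chebyshev's inequality, the risk is $\lesssim d/(np)^3+\tilde O(1/(n^2p))\lesssim1/K$. The test makes $\lesssim K^2d^{2/3}p^{-2}$ queries.

**Landmark test.** The number of neighbors found is binomial under both laws. It is below $m$ with probability $\lesssim1/m$. Condition on the first round and suppose that it succeeded.

Under $\mathbb Q$, the statistic is Binomial$(\binom m2,p)$. Under $\mathbb P$, given $x_1$, the $m$ vectors are independent and uniform on a cap. Each pair is then an edge with probability $p+\Delta/p^2$. Given also one endpoint $a$, this probability is $H(w_{1a})/p$, whose variance is $\preceq p^2/d$ by (1).

The means therefore differ by $\gtrsim m^2p/\sqrt d$, and both variances are $\lesssim m^2p+\tilde O(m^3p^2/d)$. The risk is $\lesssim d/(m^2p)+\tilde O(1/m)\lesssim1/K$. The test makes $\lesssim Kd^{1/2}p^{-3/2}+K^2d/p$ queries. ∎

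### 5.2 Proof of Proposition 2

All probabilities in this section are under $\mathbb P$.

#### Marks

Define
$$y(s)=\min\{1,e^{L(s-\tau)}\},\qquad g=(1-y)^L,\qquad\chi=1-g,\qquad\ell=\log g .$$
Given the latent vectors, *mark* each pair $\{a,b\}$ independently with probability $\chi(w_{ab})$. The algorithm does not see the marks. Every edge is marked. Let $M_i$ be the number of marked, queried pairs containing $i$.

We have $y\le\chi\le Ly$ and $|\chi'|\le L^2y$. Lemma A.1 and the inequality $e^{-s^2/2}\le e^{-\tau^2/2+\tau(\tau-s)}$ give
$$\mathbb E_0\,y\lesssim p+\frac{e^{-\tau^2/2}}{L-\tau}\lesssim p.\tag{2}$$
Since $g\le2^{-L}$ where $y>1/2$, w.o.p. every unmarked pair has $y(w_{ab})\le1/2$.

Below $\tau$ we have $\ell'=-L^2y/(1-y)$ and $\ell''=-L^3y/(1-y)^2$. Therefore
$$y(w)\le\tfrac12\ \text{ and }\ |s-w|\le\tfrac1{4L}\quad\Longrightarrow\quad|\ell'(s)|+|\ell''(s)|\preceq y(w).\tag{3}$$

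#### Resampling one inner product

Fix $t$ and an ordered pair $(i,j)$, queried or not. Split $N_i\setminus\{j\}$ into the set $S$ of those $a$ for which $\{i,a\}$ is marked, and the remaining set $U$. Let $\Pi$ be the orthogonal projection onto the span of $\{x_a:a\in S\}$. When $|S|\le d/2$, put
$$x=\sqrt d\,x_i,\qquad z=\Pi x,\qquad R^2=d-\|z\|^2,$$
$$\nu=\|(I-\Pi)x_j\|,\qquad u=(I-\Pi)x_j/\nu .$$
Write $x=z+r_0u+\sqrt{R^2-r_0^2}\,\omega$, where $\omega$ is a unit vector orthogonal to $u$ and to the range of $\Pi$. Consider the curve
$$x(s)=z+ru+\sqrt{R^2-r^2}\,\omega,\qquad r=r(s)=\frac{s-\langle z,x_j\rangle}\nu .$$
It satisfies $\langle x(s),x_j\rangle=s$ and $x(w_{ij})=x$. Set $w_a(s)=\langle x(s),x_a\rangle$.

Let $\mathcal O_{ij}$ be the σ-field generated by $\mathcal T_t$, the vectors $(x_a)_{a\ne i}$, the marks of all pairs not containing $i$, and $(S,z,\omega)$. If $|S|>d/2$, we set $z=\omega=0$.

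Let $I_{ij}$ be $\mathbb R$, $[\tau,\infty)$ or $(-\infty,\tau)$, according as $\{i,j\}$ is unqueried, a discovered edge, or a discovered non-edge. When $|S|\le d/2$, the density of $w_{ij}$ given $\mathcal O_{ij}$ is proportional to $\mathbf 1_{I_{ij}}fe^\psi$, where
$$\psi(s)=\frac{d-|S|-3}2\log(R^2-r^2)-\frac{d-3}2\log(d-s^2)+\sum_{a\in U}\ell(w_a(s)),\tag{4}$$
and $e^\psi=0$ if $|r|\ge R$.

To see this, fix a possible transcript and a possible value of $S$. Given all latent vectors, their probability is the indicator that the answers are correct, times $\prod_{a\in S}\chi(w_{ia})\prod_{a\in U}g(w_{ia})$. This is true whether or not the algorithm is adaptive. The factors for $a\in S$ depend on $x$ only through $z$. For $a\in U$, the answer is $0$, and this is implied by $g(w_{ia})>0$. Finally, for a fixed set $S$, the variables $z$, $r_0/R$ and $\omega$ are independent under the prior, and $r_0/R$ has density proportional to $(1-v^2)^{(d-|S|-3)/2}$. Bayes' rule gives (4).

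**Lemma 5 (Local law).** Put $\eta=\sqrt{k_i/d}$. W.o.p., if $i$ is moderate, then
$$M_i\le L^2k_i,\qquad\sum_{a\in N_i}y(w_{ia})\le3L^2k_i,\tag{5}$$
$$|\psi'|\preceq\eta\quad\text{and}\quad|\psi''|\preceq\eta^2\quad\text{on the bulk.}\tag{6}$$

*Proof.* Write $k=k_i$ and $y_a=y(w_{ia})$. Given the latent vectors, $N_i$ is determined and the marks are independent. Theorem B.3 thus gives $\sum_{a\in N_i}y_a\le2M_i+L$ w.o.p., so the first bound in (5) implies the second.

We work on this event, on the event of Lemma A.2, and on the event that every unmarked pair has $y\le1/2$. In the first two steps we assume in addition that $\{i,j\}$ is unqueried and $M_i\le L^2k$. The implicit exponents below do not depend on $C_1$. Since $\eta^2\le L^{-C_1}$, every term $\tilde O(\eta)$ is small once $C_1$ is large.

**Curvature.** By Lemma A.2, every vector $h$ satisfies
$$\|\Pi h\|^2\le2\sum_{a\in S}\langle h,x_a\rangle^2,\qquad\sum_{a\in U}y_a\langle h,x_a\rangle^2\le2\|h\|^2.\tag{7}$$
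For the second bound, note that $(y_a)_{a\in U}$ is a convex combination of indicators of sets of size at most $\lceil3L^2k\rceil\le d/L^2$.

The first bound gives $\|z\|^2\preceq k$ and $\|\Pi x_j\|\preceq\eta$. Hence
$$|\langle z,x_j\rangle|\preceq k/\sqrt d,\qquad|1-\nu|\preceq\eta^2,\qquad|1-R^2/d|\preceq\eta^2.\tag{8}$$
For $|s|\le\sqrt d/4$, it follows that $|r/R-s/\sqrt d|\preceq\eta^2$ and $|r|\le R/2$.

Let $G(v)=(1+v^2)/(1-v^2)^2$, which is bounded and Lipschitz on $[-\frac12,\frac12]$. The first two terms of (4) have second derivative
$$-\frac{d-|S|-3}{\nu^2R^2}\,G(r/R)+\frac{d-3}d\,G(s/\sqrt d)=\tilde O(\eta^2).$$

For the last term of (4), let $\alpha_a=\langle u,x_a\rangle$ and $\beta_a=\langle\omega,x_a\rangle$. We have $\|u-x_j\|\preceq\eta$. Since $\|z+r_0u\|\preceq\sqrt k$, we also have $\|\omega-x_i\|\preceq\eta$. For $a\in U$, both $|\langle x_j,x_a\rangle|$ and $|\langle x_i,x_a\rangle|$ are at most $\sqrt{L/d}$. Combining these facts with (7) and Cauchy–Schwarz gives
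$$\max_{a\in U}(|\alpha_a|+|\beta_a|)\preceq\eta,\qquad\sum_{a\in U}y_a(\alpha_a^2+\beta_a^2)\preceq\eta^2,\qquad\sum_{a\in U}y_a(|\alpha_a|+|\beta_a|)\preceq\frac k{\sqrt d}.\tag{9}$$
Differentiating the curve gives
$$w_a'(s)=\frac1\nu\Big(\alpha_a-\frac{r\beta_a}{\sqrt{R^2-r^2}}\Big),\qquad|w_a''(s)|\lesssim\frac{|\beta_a|}{\sqrt d}.$$
In particular, $|w_a'|\lesssim|\alpha_a|+|\beta_a|\preceq\eta$.

Set $\lambda=L^{-C_2}/\eta$. Choose the absolute constant $C_2$ so that $\lambda\le\sqrt d/4$ and each $w_a$, $a\in U$, varies by at most $1/(4L)$ on $[-\lambda,\lambda]$. Take $C_1\ge2C_2+2$. Then $\lambda\ge L$, so this interval contains $w_{ij}$, where $w_a(w_{ij})=w_{ia}$. By (3) and (9),
$$\sum_{a\in U}\big|\ell''(w_a)(w_a')^2+\ell'(w_a)w_a''\big|\preceq\eta^2.$$
Thus $|\psi''|\preceq\eta^2$ on all of $[-\lambda,\lambda]$.

**Slope.** Let $E\in\mathcal O_{ij}$ be the event that $\{i,j\}$ is unqueried and $|S|\le d/2$. On $E$, write the conditional density of $w_{ij}$ as $\Lambda f$, so that $\log\Lambda-\psi$ is constant. The unconditional density of $w_{ij}$ is $f$. Therefore
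$$\mathbb E\Big[\mathbf 1_E\int_{-\sqrt d}^{\sqrt d}\Lambda(s)\,ds\Big]=\mathbb E\frac{\mathbf 1_E}{f(w_{ij})}\le2\sqrt d,\qquad\mathbb E\frac{\mathbf 1_E}{\Lambda(w_{ij})}\le1 .$$
By Markov's inequality, w.o.p. on $E$ we have $\int\Lambda\le e^L$ and $\Lambda(w_{ij})\ge e^{-L}$. Hence there are points $s_+\in[\lambda-1,\lambda]$ and $s_-\in[-\lambda,1-\lambda]$ with $\psi(s_\pm)-\psi(w_{ij})\le2L$.

Taylor's formula gives
$$\psi'(w_{ij})(s_\pm-w_{ij})\le2L+\tilde O(\eta^2\lambda^2).$$
The two differences $s_\pm-w_{ij}$ have opposite signs and size at least $\lambda/2$. Thus $|\psi'(w_{ij})|\preceq1/\lambda+\eta^2\lambda\preceq\eta$. Together with the curvature bound, this proves (6) under the two additional assumptions.

**Number of marks.** Let $\mathcal F_t$ be generated by $\mathcal T_t$ and the marks of the queried pairs containing $i$. Let $\pi_t$ be the probability, given $\mathcal F_t$, that the next query increases $M_i$.

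Suppose that the next query is $\{i,j\}$, that $i$ is moderate, and that $M_i\le L^2k_i$. By the previous steps, w.o.p. the density of $w_{ij}$ given $\mathcal O_{ij}$ is at most $2f$ on the bulk. By Lemma A.3, its mass outside the bulk is negligible w.o.p. On the event considered, $\mathcal O_{ij}$ contains all the information in $\mathcal F_t$. So (2) and Lemma A.3 give $\pi_t\le CLp$ w.o.p.

By Theorem B.3, w.o.p. $M_i\le2\sum_{t'<t}\pi_{t'}+L$ at every time $t$. Induction on $t$ now shows that, as long as $i$ is moderate,
$$M_i\le2CLpD_i+L\le L^2k_i .$$
This proves (5). It also proves (6) for unqueried pairs.

**Queried pairs.** For $b\in\{0,1\}$, consider the algorithm that simulates the first $t$ queries, but uses $b$ as the answer for $\{i,j\}$ without asking. This algorithm never queries $\{i,j\}$, so (6) holds for it w.o.p. When $b=A_{ij}$, it produces the same sets $S,U$ and the same function $\psi$ as the original algorithm, and its value of $k_i$ is no larger. A union bound over $b$ completes the proof. ∎

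We record two consequences, valid w.o.p. when $i$ is moderate. The conditional mass outside the bulk is negligible, and $\int_{I_{ij}}f\ge p$. On the bulk, (6) gives
$$e^{\psi(s)-\psi(0)}=1+\psi'(w_{ij})s+\tilde O(\eta^2)=1+\tilde O(\eta).$$
So, for a fixed function $h$ with polynomial supremum on $[-\sqrt d,\sqrt d]$, up to a negligible error,
$$\mathbb E[h(w_{ij})\mid\mathcal O_{ij}]=\mathbb E_0[h\mid I_{ij}]+\tilde O\big(\eta\,\mathbb E_0[\,|h|\mid I_{ij}]\big).\tag{10}$$
If $\{i,j\}$ is unqueried, then, because $f$ is even,
$$\mathbb P(A_{ij}=1\mid\mathcal O_{ij})=p+\kappa\psi'(w_{ij})+\tilde O(p\eta^2).\tag{11}$$

#### Identifying the slope

Fix $i$. For $a\in N_i$, let $c_a=w_{ia}$ if $\{i,a\}$ is marked, and $c_a=\ell'(w_{ia})$ otherwise. These variables have polynomial second moments, since $g(\ell')^2\le L^4$. If $i$ is moderate, (3) and (5) give, w.o.p.,
$$\max_a|c_a|\preceq1,\qquad\sum_a|c_a|\preceq k_i.\tag{12}$$
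For $j\ne i$, define $\phi_j=\sum_{a\in N_i\setminus\{j\}}c_a\langle x_a,x_j\rangle$.

**Lemma 6 (Slope formula).** W.o.p., if $i$ is light, then for all $j\ne i$ the function $\psi$ of the pair $(i,j)$ satisfies $\psi'(w_{ij})=\phi_j+\tilde O(k_i^{3/2}/d)$.

*Proof.* By (5), the estimates (7)–(9) hold for every $j$. Their derivation did not use that $\{i,j\}$ is unqueried. Write $k=k_i$. Since $k\le\sqrt d$, (8) gives $|r_0|\preceq1$. Differentiating (4),
$$\psi'(w_{ij})=-\frac{(d-|S|-3)r_0}{\nu(R^2-r_0^2)}+\frac{(d-3)w_{ij}}{d-w_{ij}^2}+\frac1\nu\sum_{a\in U}c_a\Big(\alpha_a-\frac{r_0\beta_a}{\sqrt{R^2-r_0^2}}\Big).$$
By (8), the first two terms sum to
$$w_{ij}-\nu r_0+\tilde O(\eta^2)=\langle z,x_j\rangle+\tilde O(\eta^2).$$
By (3), (8) and (9), the last term equals $\nu\sum_{a\in U}c_a\alpha_a+\tilde O(\eta^2)$.

Let $v=\sum_{a\in N_i\setminus\{j\}}c_ax_a$. Since $(I-\Pi)x_a=0$ for $a\in S$, we have $\nu\sum_{a\in U}c_a\alpha_a=\langle(I-\Pi)v,x_j\rangle$. Thus
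$$\psi'(w_{ij})=\phi_j+\langle\Pi(x-v),\Pi x_j\rangle+\tilde O(\eta^2).$$
For $b\in S$, the identity $c_b=w_{ib}$ gives
$$\langle x-v,x_b\rangle=-\phi_b+\mathbf 1\{j\in N_i\}\,c_j\langle x_j,x_b\rangle .$$
Put $\Phi=\max_{b\ne i}|\phi_b|$. Then (7) yields $\|\Pi(x-v)\|\preceq\sqrt k\,(\Phi+d^{-1/2})$. As $\|\Pi x_j\|\preceq\eta$,
$$|\psi'(w_{ij})-\phi_j|\preceq\frac k{\sqrt d}\,\Phi+\frac kd.\tag{13}$$
Maximizing over $j$ and using (6) gives $\Phi\preceq\eta+d^{-1/10}\Phi$. Assumption 1 lets us absorb the last term, so $\Phi\preceq\eta$. Substituting this in (13) proves the lemma. ∎

#### Conclusion

**Part (a).** Combine (6), (11) and Lemma A.3.

**Part (b).** By (11), Lemma 6 and Lemma A.3,
$$\delta_{ij}=\frac\kappa{p\sqrt d}\sum_{a\in N_i}\mathbb E[c_aw_{ja}\mid\mathcal T_t]+\tilde O(k_i^{3/2}/d).\tag{14}$$

We first resample $x_j$. The variable $c_a$ is $\mathcal O_{ja}$-measurable, since the pair $\{i,a\}$ does not contain $j$. In each of the three cases for $I_{ja}$, we have $\mathbb E_0[w\mid I_{ja}]=\gamma\bar A_{ja}$. So (10), applied to $(j,a)$, gives
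$$\mathbb E[w_{ja}\mid\mathcal O_{ja}]=\gamma\bar A_{ja}+\tilde O\big(\sqrt{k_j/d}\big).$$
By the tower property, (12) and Lemma A.3,
$$\sum_{a\in N_i}\mathbb E[c_aw_{ja}\mid\mathcal T_t]=\gamma\sum_{a\in N_i}\bar A_{ja}\,\mathbb E[c_a\mid\mathcal T_t]+\tilde O\big(k_i\sqrt{k_j/d}\big).\tag{15}$$

We next resample $x_i$. The σ-field $\mathcal O_{ia}$ does not use the mark of $\{i,a\}$. Averaging over that mark replaces $c_a$ by $h(w_{ia})$, where $h(s)=s\chi(s)-\chi'(s)$.

On $[\tau,\infty)$ we have $h(s)=s$, so $\mathbb E_0[h\mid w\ge\tau]=\gamma(1-p)$. By (2), $\mathbb E_0|h|\preceq p$. On the bulk, $f'(s)=-sf(s)(1+\tilde O(1/d))$. Integration by parts therefore gives
$$\mathbb E_0h=\int\chi(s)\big(sf(s)+f'(s)\big)\,ds=\tilde O(p/d).$$
Hence $\mathbb E_0[h\mid w<\tau]=-\gamma p+\tilde O(p/d)$. Now (10), applied to $(i,a)$, yields
$$\mathbb E[c_a\mid\mathcal O_{ia}]=\gamma\bar A_{ia}+\tilde O\big(|\bar A_{ia}|\sqrt{k_i/d}\big).$$
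Edges are marked, so $\sum_a|\bar A_{ia}|\le M_i+pD_i\preceq k_i$. By Lemma A.3 and $k_i\le k_j$, the right side of (15) equals $\gamma^2W_{ij}+\tilde O(k_i\sqrt{k_j/d})$. Inserting this in (14) proves (b).

**Part (c).** If $D_i=0$, then $\delta_{ij}=0$. If $pD_i$ exceeds a small absolute constant, the claim follows from (a). Assume that neither holds.

Given $\mathcal T_t$ and $(x_a)_{a\ne i}$, the density of $w_{ij}$ is proportional to $fF$, where
$$F(s)=\Pr\big(\langle sx_j+\sqrt{d-s^2}\,\xi,\,x_a\rangle<\tau\ \text{ for all }a\in N_i\big)$$
and $\xi$ is uniform on the unit sphere of $x_j^\perp$.

Suppose that $|\langle x_a,x_j\rangle|\le\sqrt{L/d}$ for all $a\in N_i$, which holds w.o.p. Let $\zeta_a=\sqrt d\langle\xi,x_a\rangle$. Up to a factor $1+O(L/d)$, this variable has the law of $w$ in dimension $d-1$. If $s$ and $\zeta_a$ lie in the bulk, the inner product in the definition of $F$ differs from $\zeta_a$ by at most $2L/\sqrt d$.

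By Lemma A.1, $F(0)\ge1-CpD_i\ge1/2$. For $s$ in the bulk, up to a negligible error,
$$|F(s)-F(0)|\le\sum_{a\in N_i}\Pr\big(|\zeta_a-\tau|\le2L/\sqrt d\big)\preceq pD_i/\sqrt d .$$
Since $F\le1$ everywhere, the conditional probability of an edge is $p(1+\tilde O(pD_i/\sqrt d))$. Lemma A.3 gives (c). ∎

### 5.3 Proof of Theorem 3

Let $1\le q\le L^{-C_0}q_*$ be the budget. By Lemma A.4, we may assume that the algorithm is deterministic, uses $2q$ vertices, and makes at most $3q$ distinct queries. We may also label each query $\{i,j\}$ so that, just before it is made,
$$D_i\le D_j\quad\text{and}\quad D_i\le4\sqrt q.$$
Since $p\sqrt q\le d^{1/3}$, the vertex $i$ is light.

Below, $\sum_t$ runs over the queries, and each summand is evaluated just before its query. Let $D_a^*$ denote the final query degrees, which sum to at most $6q$. The queries are distinct, so
$$\sum_tD_i\lesssim q^{3/2},\qquad\sum_tD_iD_j\le\Big(\sum_aD_a^*\Big)^2\lesssim q^2.\tag{16}$$
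Proposition 2 bounds $p\delta_{ij}^2$ by an explicit function $b_t$ of the transcript. By Lemma A.5, it suffices to show that $\mathbb E_{\mathbb Q}\sum_tb_t\preceq L^{-C_0}$.

**Case $p\ge1/d$.** Here $q_*=\min\{d^{2/3}p^{-2},d/p\}$, so $pq\le L^{-C_0}d$ and every vertex is moderate. By Proposition 2(b), we may take
$$b_t\preceq\frac pd\,W_{ij}^2+\frac p{d^2}\,k_i^2k_j .$$

*The error term.* We have
$$k_i^2k_j\lesssim(1+p^2D_i^2)(1+pD_j)\lesssim1+pq+(1+p\sqrt q)\,p^2D_iD_j .$$
So (16) gives
$$\frac p{d^2}\sum_tk_i^2k_j\lesssim\frac{pq}d\cdot\frac{1+pq+p^3q^{3/2}}d\lesssim\frac{pq}d.$$

*The main term.* Under $\mathbb Q$, for a fixed pair $i,j$, the process $W_{ij}$ is a martingale with increments bounded by $1$. It moves when the second of two pairs $\{i,a\},\{j,a\}$ is queried. Its predictable variation is at most
$$V_{ij}=p\sum_{a\in N_i\cap N_j}(p^2+A_{ia}+A_{ja}).$$
Apply Theorem B.4 with each integer $v\le3q$ and $x^2=L(v+L)$. This shows that w.o.p. $W_{ij}^2\preceq1+V_{ij}$ for all pairs and times.

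In $\sum_tV_{ij}$, each triangle of queried pairs is counted once, at its last query. A discovered edge $\{a,b\}$ lies in at most $\min(D_a^*,D_b^*)$ such triangles. Therefore
$$\sum_tV_{ij}\lesssim p^3q^{3/2}+p\sum_{\{a,b\}\text{ discovered}}\min(D_a^*,D_b^*)=p^3q^{3/2}+p\sum_{h=1}^{3q}e_h,$$
where $e_h$ counts the discovered edges inside $\{a:D_a^*\ge h\}$. This set has at most $6q/h$ vertices.

By Theorem B.3, w.o.p. at most $6pq+L$ edges are discovered. By the same theorem and a union bound over the at most $(2q)^v$ sets of each size $v$, w.o.p. every set of $v$ vertices spans at most $pv^2+Lv$ edges. Use the first bound for $h\le\sqrt q$ and the second for $h>\sqrt q$:
$$\sum_he_h\lesssim\sqrt q\,(pq+L)+\sum_{\sqrt q<h\le3q}\Big(\frac{pq^2}{h^2}+\frac{Lq}h\Big)\preceq pq^{3/2}+q .$$
Thus $\sum_tW_{ij}^2\preceq q+p^2q^{3/2}$ w.o.p. This sum is always polynomial, so the bound also holds in expectation. Altogether,
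$$\mathbb E_{\mathb Q}\sum_tb_t\preceq\frac{pq+p^3q^{3/2}}d\lesssim L^{-C_0}.$$

**Case $p<1/d$.** Here $q_*=d^{1/2}p^{-3/2}$, so $p\sqrt q\le(dp)^{1/4}\le1$ and $k_i\le5$. Let $Y$ be the number of edges discovered. Under $\mathbb Q$, it is dominated by a Binomial$(3q,p)$ variable. At most $2Y$ vertices are ever non-isolated. There are three kinds of queries.

- *The vertex $i$ is isolated.* Proposition 2(c) gives $b_t\preceq p^3q/d$. These queries contribute $\preceq p^3q^2/d$.
- *Neither vertex is isolated.* Proposition 2(a) gives $b_t\preceq p/d$. These contribute $\preceq pY^2/d$.
- *Only $j$ is isolated.* If $pD_j\le1$, apply Proposition 2(c) to $j$. Otherwise apply Proposition 2(a) to $i$. Either way, $b_t\preceq p^2D_j/d$. Summing over all $j$ and at most $2Y$ choices of $i$, these contribute $\preceq p^2qY/d$.

Hence
$$\mathbb E_{\mathbb Q}\sum_tb_t\preceq\frac{p(1+pq)^2}d\lesssim\frac1d+\frac{p^3q^2}d\lesssim L^{-C_0}.\qquad∎$$

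### 5.4 Proof of Theorem 4

Let $q$ be the budget in the statement. We keep the conventions of Section 5.3. The reduction of Lemma A.4 preserves non-adaptivity, and $i$ is again light.

The query degrees are now deterministic. Put $\theta=pD_i$. Under $\mathbb Q$, the vertex $i$ is non-isolated with probability at most $\theta$, and $\mathbb E_{\mathbb Q}W_{ij}^2\le p^2D_i$. By (16), the terms $pW_{ij}^2/d$ contribute $\lesssim p^3q^{3/2}/d$ in expectation. We bound the remaining terms in three cases.

- **$j$ is not moderate.** Use Proposition 2(c) if $\theta\le1$ and $i$ is isolated, and Proposition 2(a) otherwise. Then $\mathbb E_{\mathbb Q}b_t\preceq p\theta/d$. Only $\preceq pq/d$ vertices are ever non-moderate. For each of them, the values of $\theta$ sum to at most $6pq$. The contribution is $\preceq p^3q^2/d^2$.

- **$j$ is moderate and $\theta>1$.** Use Proposition 2(b). Since $k_i^2k_j\lesssim p^3\sqrt q\,D_iD_j$, the contribution is $\preceq p^4q^{5/2}/d^2$.

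- **$j$ is moderate and $\theta\le1$.** If $i$ is isolated, parts (b) and (c) together give
$$\delta_{ij}^2\preceq\frac{W_{ij}^2}d+\min\Big\{\frac{k_j}{d^2},\frac{\theta^2}d\Big\}\le\frac{W_{ij}^2}d+\frac{\theta\sqrt{k_j}}{d^{3/2}}.$$
Otherwise use part (b), whose squared error contributes $\preceq\theta k_j/d^2\le\theta\sqrt{k_j}/d^{3/2}$ in expectation. Now $\theta^2k_j\le2p^2D_iD_j$. So (16) and Cauchy–Schwarz show that $\theta\sqrt{k_j}$ sums to $\lesssim pq^{3/2}$ over these queries. The contribution is $\preceq p^2q^{3/2}/d^{3/2}$.

In total,
$$\mathbb E_{\mathbb Q}\sum_tb_t\preceq\frac{p^3q^{3/2}}d+\frac{p^4q^{5/2}}{d^2}+\frac{p^2q^{3/2}}{d^{3/2}}+\frac{p^3q^2}{d^2}.$$
The bound on $q$ makes each term at most $L^{-C_0}$. Lemma A.5 completes the proof. ∎

## Appendix A. Auxiliary Results

Assumption 1 is in force throughout.

**Lemma A.1 (One coordinate).** The mass of $f$ outside the bulk is negligible, and $\tau+1\le\sqrt L$. For $|s|\le L$, we have $f(s)\asymp e^{-s^2/2}$. The two statements about $f$ also hold in dimension $d-1$. Finally, $p\asymp e^{-\tau^2/2}/(1+\tau)$.

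*Proof.* Theorem B.1 gives the tail bound and $\tau^2\le2\log(1/p)\le2\sqrt L$. We have $c_d\asymp1$, and for $|s|\le L$,
$$\tfrac{d-3}2\log(1-s^2/d)=-s^2/2+O(L^4/d).$$
The last claim follows by integrating and using the standard Gaussian tail estimate. ∎

**Lemma A.2 (Near orthogonality).** Consider at most $(d/p)^3$ vertices. W.o.p., $|w_{ab}|\le\sqrt L$ for all $a\ne b$, and the Gram matrix of any $m\le d/L^2$ latent vectors has its eigenvalues in $[\frac12,2]$.

*Proof.* The first claim follows from Lemma A.1. For the second, write the vectors as normalized standard Gaussians. By Theorem B.2, the Gaussian matrix of a fixed set has its singular values in $[0.9\sqrt d,1.1\sqrt d]$, except with probability $2e^{-d/800}$. Its column norms then lie in the same interval, which gives the eigenvalue bounds. There are at most $\exp(3\sqrt L\,d/L^2)$ sets, so a union bound applies. ∎

**Lemma A.3 (Conditioning).** Let $\mathbb EZ^2$ be polynomial. Let the event $E$ and the variable $b\ge0$ be measurable with respect to a σ-field $\mathcal G$. If w.o.p. $|Z|\mathbf 1_E\le b$, then w.o.p. $|\mathbb E[Z\mid\mathcal G]|\mathbf 1_E\le b+\epsilon$, where $\epsilon$ is negligible.

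*Proof.* By Cauchy–Schwarz, $\epsilon^2:=\mathbb E[|Z|\mathbf 1_E\mathbf 1\{|Z|>b\}]$ is negligible. Apply Markov's inequality to the conditional expectation of this integrand. ∎

The next lemma uses the familiar splitting of vertices by degree from triangle counting.

**Lemma A.4 (An endpoint of small degree).** To bound from below the risk of all algorithms with $q\ge1$ queries, it suffices to consider deterministic algorithms that use $2q$ vertices, make at most $3q$ distinct queries, and only query pairs with an endpoint of current query degree at most $4\sqrt q$. The same holds within the class of non-adaptive algorithms.

*Proof.* Fix the best random seed. Both laws are invariant under relabeling, so we may number the vertices in order of appearance.

Simulate the algorithm, answering known pairs from memory. When a vertex has appeared in $\lceil\sqrt q\rceil$ of the simulated requests, declare it heavy and query its unknown pairs with all earlier heavy vertices. There are at most $2\sqrt q$ heavy vertices, so this adds at most $2q$ queries.

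A simulated request for an unknown pair has a non-heavy endpoint, whose degree is below $\lceil\sqrt q\rceil$. An added query contains the newly heavy vertex, whose degree is at most $\lceil\sqrt q\rceil+2\sqrt q\le4\sqrt q$. ∎

**Lemma A.5 (From posteriors to risk).** Consider a deterministic algorithm with polynomially many distinct queries. Let $p(1+\delta_t)$ be the probability under $\mathbb P$, given the past, that query $t$ finds an edge. Suppose that $b_t\ge0$ is a function of the transcript before query $t$, and that w.o.p. under $\mathbb P$, $p\delta_t^2\le b_t$ for all $t$. If $\mathbb E_{\mathbb Q}\sum_tb_t\le\epsilon^3$, then the risk is at least $1-2\epsilon$, up to a negligible term.

*Proof.* Halt the algorithm just before any query that would make $\sum b_t$ exceed $\epsilon^2$. Under $\mathbb Q$, halting has probability at most $\epsilon$, by Markov's inequality.

The conditional Kullback–Leibler divergence of one answer is at most its $\chi^2$-divergence, which is
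$$p\delta_t^2/(1-p)\le2p\delta_t^2\le2/p.$$
By the chain rule, the halted transcripts have divergence at most $2\epsilon^2$ plus a negligible term. By Pinsker's inequality, their distance $\mathrm{TV}$ is at most $\epsilon$ plus a negligible term.

For any event $E$ of the full transcript,
$$\mathbb Q(E)\le\mathbb Q(E\text{ and no halting})+\epsilon\le\mathbb P(E)+\mathrm{TV}+\epsilon.$$
Take $E$ to be the event that the algorithm guesses $\mathbb Q$. ∎

## Appendix B. External Results

**Theorem B.1 (Spherical caps; Ball, 1997).** If $x$ is uniform on the unit sphere of $\mathbb R^d$ and $v$ is a unit vector, then $\Pr(\sqrt d\langle x,v\rangle\ge s)\le e^{-s^2/2}$ for $s\ge0$.

**Theorem B.2 (Davidson and Szarek, 2001).** For $m\le d$, with probability at least $1-2e^{-s^2/2}$, all singular values of a $d\times m$ standard Gaussian matrix lie within $\sqrt m+s$ of $\sqrt d$.

**Theorem B.3 (Chernoff bounds).** If $Z_t\in\{0,1\}$ are adapted with conditional means $\pi_t$, then
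$$\Pr\Big(\exists t:\ \sum_{t'\le t}Z_{t'}\ge2\sum_{t'\le t}\pi_{t'}+x\Big)\le e^{-x}.$$
If they are independent and their sum has mean $\mu$, then $\Pr(\sum_tZ_t\le\mu/2)\le e^{-\mu/8}$.

**Theorem B.4 (Freedman, 1975).** Let $X_t$ be a martingale starting at $0$, with increments bounded by $1$ and predictable variation $V_t$. Then, for $x,v>0$,
$$\Pr(\exists t:\ |X_t|\ge x,\ V_t\le v)\le2\exp\Big(-\frac{x^2}{2(x+v)}\Big).$$
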